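\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algpseudocode}
\usepackage[ruled]{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\tA}{\tilde{\mathcal A}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\Xs}{\mathcal X_\star}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bW}{\mathbf W}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
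\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gr}{gr}

\title{A Sharp Threshold for Solving Incomplete Tensor Linear Systems\\ under Arbitrary Masks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a consistent t-product system $\cA*\cX=\cB$ with $\cA\in\R^{m\times\ell\times n}$ and $\cX\in\R^{\ell\times q\times n}$, in which at most a fraction $\eta$ of each column slice of $\cA$ is missing. Ma, Needell, and Xue approximate $\cX$ when the missing entries follow a known random model. We determine when $\cX$ can be found exactly with no model. For $q<\ell$, $m\ge 2\ell+q$, every $n$, and almost every system, the threshold is
\[
\eta_c=\frac{q}{\ell+q-1}\Big(1-\frac{\ell}{m}\Big),
\]
to within $2/m$. Below it the solution is determined whichever entries are missing, even if they are chosen after inspecting the data. Above it some mask leaves infinitely many solutions. We then show that a stochastic gradient method reaches this threshold asymptotically. Suppose that $\cA$ and $\cX$ are Gaussian, the mask is independent of them but otherwise arbitrary, $\eta\le(1-\delta)q/(\ell+q)$, $q\gtrsim_\delta\log^4(mn)$, and $m\gtrsim_\delta\ell^2/q+\ell\log(\ell n)$. Then, with high probability, the method converges linearly with a constant step size and no convergence horizon.
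\end{abstract}

\noindent\textbf{Keywords:} t-product, missing data, unique recovery, tensor completion, stochastic gradient descent

\noindent\textbf{MSC Classification:} 65F10, 15A69, 15A83, 60B20

\section{Introduction}

The t-product of Kilmer and Martin~\cite{KM} carries much of linear algebra over to third-order tensors, and large systems under this product are commonly solved one row slice at a time. In practice the coefficient tensor often has gaps. A sensor may fail for a long stretch, several may fail together, or one may drop exactly the readings that are out of its range.

Ma, Needell, and Xue~\cite{MNX}, extending the matrix method of~\cite{MN}, solve such systems by a debiased form of stochastic gradient descent (SGD) called mSGDT. Their goal is a method that serves many missing data models, and they work out three. For each model the debiasing uses the law of the mask, and the analysis requires that rows are not reused or that the mask is redrawn. With a constant step size their error bound stops at a convergence horizon. With a decreasing step size it is of order $\log t/\sqrt t$.

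In this paper we ask how much data can be lost, with no assumption on the pattern, before the solution itself is lost. We also ask whether an iterative method can find the exact solution up to that point. A count of equations and unknowns suggests that the critical fraction is $(q/\ell)(1-\ell/m)$. For $q>1$ the true answer is smaller. Our contributions are the following.

\begin{enumerate}
\item For generic systems with $q<\ell$ and $m\ge2\ell+q$, we show that the worst-case threshold is $\eta_c=\frac{q}{\ell+q-1}(1-\ell/m)$, to within $2/m$. The result holds for every tube length $n$ and allows the mask to depend on the data. To our knowledge it is new even for matrices.

\item For large Gaussian systems and any mask independent of the data, we give an SGD method that converges linearly to the exact solution whenever $\eta\le(1-\delta)q/(\ell+q)$. It reuses rows under a single fixed mask and is stable under noise in $\cB$. The constant $q/(\ell+q)$ is asymptotically optimal among all methods.

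\item We obtain the corresponding thresholds for corrupted entries at unknown locations and for determining the row space of a generic tensor of given tubal rank.
\end{enumerate}

\textbf{Organization.} The remainder of this section fixes notation and the problem. Section~\ref{sec:results} states the threshold, the algorithm, and its convergence theorem. Section~\ref{sec:proofs} contains the proofs, with the random matrix estimates deferred to the Appendix. Section~\ref{sec:impl} comments on implementation.

\subsection{Background on Tensors}

\textbf{Notation.} As in~\cite{MNX}, indices start at zero, and $\cA_{i::}$, $\cA_{:j:}$, $\cA_{::k}$, and $\cA_{ij:}$ are a row slice, column slice, frontal slice, and tube. Lowercase letters such as $z$ denote single slices. The inner product and the norm $\|\cdot\|$ are the entrywise Euclidean ones. We write $P_W$ for the projection onto a subspace or convex set $W$.

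\begin{definition}[t-product]
For $\cA\in\R^{m\times\ell\times n}$ and $\cX\in\R^{\ell\times q\times n}$, with third indices taken modulo $n$,
\[
(\cA*\cX)_{::k}=\sum_{h}\cA_{::h}\cX_{::k-h},\qquad (\cA^T)_{::k}=(\cA_{::-k})^T .
\]
\end{definition}

The discrete Fourier transform along tubes turns the t-product into $n$ matrix products of \emph{Fourier slices}.

\begin{definition}[Operator norm, tubal rank]
The norm $\|\cA\|_\op$ is the largest spectral norm of a Fourier slice of $\cA$, and the \emph{tubal rank} is the largest rank of one. The \emph{row space} of $\cA$ is $\{y*\cA: y\in\R^{1\times m\times n}\}$.
\end{definition}

We use the bounds $\|\cA*\cX\|\le\|\cA\|_\op\|\cX\|$, $\|\cA*\cX\|\le\|\cA\|\|\cX\|_\op$, and $\|\cA\|_\op\le\sqrt n\|\cA\|$. The cyclic shift of frontal slices is denoted by $\pi$. It satisfies $\pi(z*\cX)=(\pi z)*\cX$.

\subsection{Tensor Linear Systems with Missing Data}

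Let $\cB=\cA*\Xs$. We are given $\cB$, a binary mask $\cD$, and the entrywise product $\tA=\cD\circ\cA$. Let $S_i=\{(j,k):\cD_{ijk}=0\}$ be the set of positions missing from row slice $i$.

\begin{definition}[$\eta$-mask]
A mask is an \emph{$\eta$-mask} if each of its column slices has at most $\eta mn$ zeros. A tensor $\cX'$ is a \emph{solution of the incomplete system} if $\cA'*\cX'=\cB$ for some $\cA'$ with $\cD\circ\cA'=\tA$.
\end{definition}

There is no restriction on individual rows. Entire row slices may be missing, as may the same frontal slices in every row. Some restriction on columns is unavoidable, since deleting all of $\cA_{:j:}$ leaves the scale of $(\Xs)_{j::}$ undetermined.

For a set $S$ of positions, let $R_S(\cX)=\{z*\cX: z\text{ is supported on }S\}$. This subspace contains every contribution that the entries in $S$ could make to a row of $\cB$.

\section{Stochastic Gradient Descent for Tensors under Arbitrary Masks}\label{sec:results}

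We begin with the limit on what any method can do.

\begin{theorem}\label{thm:threshold}
Let $1\le q<\ell$, $m\ge2\ell+q$, $n\ge1$, and
\[
\eta_c=\frac{q}{\ell+q-1}\Big(1-\frac\ell m\Big).
\]
For all $(\cA,\Xs)$ outside a set of Lebesgue measure zero, the following hold.
\begin{enumerate}
\item[(a)] If $\eta<\eta_c$, then for every $\eta$-mask, $\Xs$ is the only solution of the incomplete system.
\item[(b)] If $\eta\ge\eta_c+2/m$, then there is an $\eta$-mask, depending only on the dimensions, for which the incomplete system has infinitely many solutions.
\end{enumerate}
\end{theorem}

Part (a) holds for all masks at once, so it covers data that are missing not at random. For the dimensions $m=10^6$, $\ell=20$, $q=10$ used in the synthetic experiments of~\cite{MNX}, the threshold is about $10/29$, whereas counting unknowns suggests $1/2$. We assume $q<\ell$ because otherwise a generic $\Xs$ has a right inverse $\cY$, and the observed entries of $\cA=\cB*\cY$ are linear equations in $\cY$.

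The closest previous work is that of Diakonikolas et al.~\cite{DDKLP}, who study the same column budget for Gaussian regression with one response, that is, $q=n=1$. Without noise, their bounds give exact recovery for $\eta<0.49/\ell$ and a nonvanishing error for $\eta\ge(2+c)/\ell$. Theorem~\ref{thm:threshold} shows that a constant fraction can be lost once $q$ is proportional to $\ell$.

One may also view the problem as completion of the tensor $[\cA,\cB]$, which has tubal rank $\ell$. Incoherence-based guarantees for worst-case erasures allow a missing fraction inversely proportional to the rank~\cite{CJSC}, and the tensor guarantees of~\cite{ZA} concern random sampling. For generic matrices, combinatorial conditions on sampling patterns are studied in~\cite{PBN}, and Jacobian methods are developed in~\cite{SC}. A full description of the completable patterns is known only in special cases; see~\cite{BDGGL}. When $n=1$, the dimension of a generic intersection of the spaces $R_S(\cX)$ is given by a formula of Brakensiek, Gopi, and Makam~\cite{BGM}. We need a different kind of bound, which controls how any shift-invariant subspace meets these spaces when the matrix is only a generic block circulant.

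We next give a method that approaches the threshold. Fix $\delta\in(0,1)$, and call row $i$ \emph{light} if $|S_i|\le(1-\delta/4)qn$. Algorithm~\ref{alg} starts from a debiased moment estimate, in the spirit of~\cite{LW,MN,MNX}. Each step then fills in one light row by least squares and takes a gradient step with the filled row. Such steps are familiar from the subspace tracking methods GROUSE and TOUCAN~\cite{BW,GTB}. The local analysis in~\cite{BW} needs the number of observed entries per vector to exceed the rank by logarithmic factors. Here the rank $\ell$ is more than half of the ambient dimension $\ell+q$.

\begin{algorithm}
\caption{SGD with row imputation}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $\tA$, $\cD$, $\cB$, parameters $\delta$ and $\rho$, number of iterations $T$.
\State Set $\cX^0_{j::}=(\tA^T*\cB)_{j::}/o_j$, where $o_j$ is the number of observed entries in column slice $j$
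\State Set $\cW=\{\cX:\|\cX-\cX^0\|_\op\le\rho\sqrt{qn}\}$ and $\alpha=1/(25\ell n^2)$
\For{$t=0,1,\dots,T-1$}
\State Draw $i$ uniformly from $\{0,\dots,m-1\}$
\If{row $i$ is light}
\State $z=\arg\min\{\|z*\cX^t-\cB_{i::}\|: z\text{ agrees with }\tA_{i::}\text{ outside }S_i\}$
\State $\cX^{t+1}=P_\cW\big(\cX^t-\alpha\, z^T*(z*\cX^t-\cB_{i::})\big)$
\Else
\State $\cX^{t+1}=\cX^t$
\EndIf
\EndFor
\State Output the last iterate
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{as}
The entries of $\cA$ and $\Xs$ are independent standard Gaussians. The mask is a fixed $\eta$-mask with $\eta=(1-\delta)q/(\ell+q)$. For a sufficiently large $C=C(\delta)$,
\[
C\log^4(mn)\le q\le\ell,\qquad m\ge C\big(\ell^2/q+\ell\log(\ell n)\big).
\]
\end{assumption}

\begin{theorem}\label{thm:sgd}
For each $\delta\in(0,1)$ there are constants $C,c,\rho>0$ such that, under Assumption~\ref{as}, the following holds with probability at least $1-1/(\ell n)$ over $(\cA,\Xs)$. Let $\cB=\cA*\Xs+\cN$, where $\cN$ is any tensor with $\|\cN\|_\op\le cn\sqrt{mq}$ and $\max_i\|\cN_{i::}\|\le cn\sqrt{\ell q}$. Then Algorithm~\ref{alg} satisfies, for all $t\ge0$,
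\[
\E\|\cX^t-\Xs\|^2\le\Big(1-\frac{c}{\ell n}\Big)^t\|\cX^0-\Xs\|^2+C\,\frac{\|\cN\|^2}{mn},
\]
where the expectation is over the choice of rows. In particular, if $\cN=0$ the iterates converge linearly in mean square to $\Xs$.
\end{theorem}

The ratio of $q/(\ell+q)$ to $\eta_c+2/m$ tends to one as $q$ and $m/\ell$ grow. Since the mask in Theorem~\ref{thm:threshold}(b) is fixed, the range of $\eta$ is asymptotically optimal. The contraction rate $1/(\ell n)$ has the same order as the one that~\cite{MNX} gives for Gaussian data before the horizon is reached. The noise term has the order of the worst-case error of least squares with no missing data.

By conditioning, Theorem~\ref{thm:sgd} applies to any random $\eta$-mask independent of the data. In the uniform, column block, and frontal slice models of~\cite{MNX}, the rows of the mask are independent. A Chernoff bound therefore shows that these models produce an $\eta$-mask with high probability when the missing probability is at most $(1-\delta)\eta$. The threshold concerns exact recovery under the worst mask. Particular masks may tolerate more, and approximate recovery can remain possible beyond it.

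We record two further thresholds.

\begin{corollary}\label{cor:corrupt}
In the setting of Theorem~\ref{thm:threshold}, suppose we are given $\cB$ and a tensor that differs from $\cA$ in at most $\eta mn$ entries of each column slice, at unknown locations. For almost every $(\cA,\Xs)$, these data always determine $\Xs$ if $\eta<\eta_c/2$. They can fail to do so if $\eta\ge\eta_c/2+2/m$.
\end{corollary}

\begin{corollary}\label{cor:complete}
Let $1\le r<N$, $m\ge2N$, and $\eta_c'=\frac{N-r}{2N-r-1}(1-r/m)$. Let $\cY=[\cA,\cA*\cX]\in\R^{m\times N\times n}$, where $\cA$ has $r$ column slices. For almost every $(\cA,\cX)$ the following holds. If $\eta<\eta_c'$, then every tensor of tubal rank at most $r$ that agrees with $\cY$ on the observed entries of an $\eta$-mask has the same row space as $\cY$. If $\eta\ge\eta'_c+2/m$, this fails for some $\eta$-mask.
\end{corollary}

\section{Uniqueness and Convergence Proofs}\label{sec:proofs}

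\subsection{The Threshold}

A second solution $\cX'$ can hide in row $i$ only to the extent that the row space of $\Xs-\cX'$ meets $R_{S_i}(\Xs)$. We show that these intersections cannot be large for too many rows. If they were, they would persist under perturbations of a generic $\Xs$, and a trace computation shows that too few perturbations preserve them.

We work over $\C$. Fix an $\eta$-mask with $\eta>0$ and put $\tau=\eta m$. The spaces $V=\C^{1\times\ell\times n}$ and $U=\C^{1\times q\times n}$ split orthogonally into Fourier components $V_\omega$ and $U_\omega$, $\omega\in\mathbb Z_n$, of dimensions $\ell$ and $q$. Through $z\mapsto z*\cX$, tensors in $\C^{\ell\times q\times n}$ are exactly the linear maps $V\to U$ that send each $V_\omega$ into $U_\omega$. We let maps act on the right. A subspace is \emph{graded} if it is the sum of its intersections with the Fourier components. For $\Lambda\subset\mathbb Z_n$, put $U_\Lambda=\bigoplus_{\omega\in\Lambda}U_\omega$.

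Let $O$ be the nonempty Zariski open set of tensors $\cX$ at which each of the finitely many functions $\dim(R_S(\cX)+U_\Lambda)$ is maximal. Multiplying the $k$th frontal slice of every tensor by $\zeta^k$, for a suitable primitive $n$th root of unity $\zeta$, respects t-products, preserves supports, and sends $U_\omega$ to $U_{\omega+1}$. Hence
\begin{equation}\label{eq:cyclic}
\dim\big(R_S(\cX)\cap U_\Lambda\big)=\dim\big(R_S(\cX)\cap U_{\Lambda+1}\big)\qquad\text{for }\cX\in O.
\end{equation}

For $\cX\in O$ and a graded subspace $M\subset U$ of dimension $K$, write
\[
R_i=R_{S_i}(\cX),\qquad r_i=\dim R_i,\qquad c_i=\dim(M+R_i)-r_i .
\]
The numbers $r_i$ are constant on $O$. Let $Z_i$ be the space of all $z$ supported on $S_i$ with $z*\cX\in M$. Then
\begin{equation}\label{eq:dimZ}
\dim Z_i=|S_i|-r_i+K-c_i\ \ge\ K-c_i\ \ge\ 0 .
\end{equation}

\begin{lemma}\label{lem:codim}
The space $L=\{\cT\in\C^{\ell\times q\times n}: Z_i*\cT\subset M+R_i\text{ for all }i\}$ satisfies
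\[
\tau\cdot\operatorname{codim}L\ \ge\ K(qm-\tau\ell)-q\sum_ic_i .
\]
\end{lemma}

\begin{proof}
We first replace the spaces $W_i=M+R_i$ by graded ones. Fix $h\in\mathbb Z_n$. For $s\neq0$, let $D_s$ multiply $U_{h+k}$ by $s^k$, for $0\le k<n$. Put $F_k=U_{\{h+k,\dots,h+n-1\}}$ and $F_n=0$. For any subspace $W\subset U$, a basis adapted to the filtration $W\cap F_k$ shows that $WD_s$ converges as $s\to0$ to a graded subspace $\gr_hW$ of the same dimension. Its component in $U_{h+k}$ has dimension $\dim(W\cap F_k)-\dim(W\cap F_{k+1})$.

For $W=R_i$, this number depends on $k$ but not on $h$, by~\eqref{eq:cyclic}. For each fixed $\omega$, the average over $h$ of $\dim(\gr_hR_i)_\omega$ is therefore $r_i/n$. Also $\gr_hR_i$ has codimension $c_i$ in $\gr_hW_i$. So if $\Pi_i^h$ is the projection onto the orthogonal complement of $\gr_hW_i$, then
\begin{equation}\label{eq:avg}
\frac1n\sum_h\tr(\Pi_i^hP_{U_\omega})=q-\frac{r_i}{n}-b_{i\omega},\qquad\text{where } b_{i\omega}\ge0\text{ and }\sum_\omega b_{i\omega}=c_i .
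\end{equation}

Regard $\cT$ as a block diagonal operator with the Hilbert--Schmidt norm, and define the Hermitian form
\[
Q_h(\cT)=\sum_i\|P_{Z_i}\cT\,\Pi_i^h\|_{\mathrm{HS}}^2 .
\]
The analogous form with $W_iD_s$ in place of $\gr_hW_i$ has kernel $LD_s$, so its rank is $\operatorname{codim}L$. Rank cannot increase in a limit. Thus $\rank Q_h\le\operatorname{codim}L$.

Let $P_S$ be the coordinate projection for a set $S$. Fourier modes have entries of equal modulus, so the compression of $P_S$ to $V_\omega$ is diagonal, and its $j$th entry is $1/n$ times the number of positions of $S$ in tube $j$. (This is the computation behind the uncertainty principle of~\cite{DS}.) By the definition of an $\eta$-mask, the compression of $\sum_iP_{S_i}$ to each $V_\omega$ is at most $\tau I$. Therefore
\[
Q_h(\cT)\le\sum_i\|P_{S_i}\cT\|^2_{\mathrm{HS}}\le\tau\|\cT\|^2_{\mathrm{HS}},
\]
which gives $\tr Q_h\le\tau\rank Q_h\le\tau\operatorname{codim}L$.

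It remains to compute the trace. Put $a_{i\omega}=\tr(P_{Z_i}P_{V_\omega})$. Then $0\le a_{i\omega}\le|S_i|/n$ and $\sum_\omega a_{i\omega}=\dim Z_i$. Summing $Q_h$ over the matrix units of each block gives $\tr Q_h=\sum_{i,\omega}a_{i\omega}\tr(\Pi_i^hP_{U_\omega})$. By~\eqref{eq:dimZ}, \eqref{eq:avg}, and $r_i\le\min(|S_i|,qn)$,
\begin{align*}
\frac1n\sum_h\tr Q_h
&\ge\sum_i\Big[\dim Z_i\Big(q-\frac{r_i}n\Big)-c_i\frac{|S_i|}n\Big]\\
&\ge\sum_i\Big[(K-c_i)\Big(q-\frac{|S_i|}n\Big)-c_i\frac{|S_i|}n\Big]
=K\Big(qm-\sum_i\frac{|S_i|}n\Big)-q\sum_ic_i .
\end{align*}
Finally, $\sum_i|S_i|\le\tau\ell n$.
\end{proof}

The \emph{type} of a pair $(\cX,M)$ is the list of the numbers $K_\omega=\dim M_\omega$ and $c_i$. There are finitely many types, and the pairs of each type form a locally closed algebraic set.

\begin{proposition}\label{prop:dim}
Let $J\neq\emptyset$ be the set of pairs $(\cX,M)$ of a given type, with $\cX\in O$ and $K\ge1$. Put $\mu=\dim J-\ell qn$. Then
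\[
q\sum_ic_i\ \ge\ K\big(qm-\tau(\ell+q-1)\big)+\tau\mu .
\]
\end{proposition}

\begin{proof}
The subspace $M$ ranges over a product of Grassmannians of dimension $\sum_\omega K_\omega(q-K_\omega)\le K(q-1)$. Take a smooth point $(\cX,M)$ of $J$ on a component of largest dimension. The tangent vectors of $J$ at this point that have the form $(\cT,0)$ make up a space of dimension at least $\ell qn+\mu-K(q-1)$.

We claim that each such $\cT$ lies in $L$. Choose a holomorphic curve $(\cX(s),M(s))$ in $J$ with velocity $(\cT,0)$ at $s=0$. By~\eqref{eq:dimZ}, the spaces $Z_i$ have constant dimension along the curve. Hence any $z\in Z_i$ extends to a holomorphic family $z(s)$, supported on $S_i$, with $z(s)*\cX(s)\in M(s)$. Since $M(s)$ has zero velocity, differentiating gives $z'(0)*\cX+z*\cT\in M$. Thus $z*\cT\in M+R_i$, as claimed.

It follows that $\operatorname{codim}L\le K(q-1)-\mu$. Now apply Lemma~\ref{lem:codim}.
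\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(a) Since $m\ge2\ell+q$, we have $\eta_cm>q$. After increasing $\eta$ we may therefore assume
\begin{equation}\label{eq:tau}
\tau\ge q\qquad\text{and}\qquad qm-\tau(\ell+q-1)>q\ell .
\end{equation}
There are finitely many masks, and the real points of a proper complex subvariety have measure zero. So it suffices to fix the mask and show that the complex pairs $(\cA,\cX)$ with $\cX\in O$ that admit a second solution lie in a proper subvariety.

Suppose $\cA'*\cX'=\cA*\cX$, where $\cX'\neq\cX$ and $\cA'$ agrees with $\cA$ on the observed entries. Let $\cH=\cX-\cX'$ and $M=V*\cH$, a nonzero graded subspace. For each $i$,
\begin{equation}\label{eq:rowcond}
\cA_{i::}*\cH=(\cA'_{i::}-\cA_{i::})*\cX'\in R_{S_i}(\cX').
\end{equation}
Given $\cX$ and $\cX'$, this confines $\cA_{i::}$ to a subspace of codimension
\[
\dim\big(M+R_{S_i}(\cX')\big)-\dim R_{S_i}(\cX')\ \ge\ c_i .
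\]
Here we used $M+R_{S_i}(\cX')=M+R_i$, and $\dim R_{S_i}(\cX')\le r_i$, which holds because $r_i$ is the maximal value.

Fix the type of $(\cX,M)$, and let $J$ and $\mu$ be as in Proposition~\ref{prop:dim}. If $\mu<0$, then $\cX$ already lies in a proper subvariety. Otherwise the proposition and~\eqref{eq:tau} give
\[
\sum_ic_i>K\ell+\mu .
\]
Given $M$, the tensor $\cH$ lies in a linear space of dimension $K\ell$. The constructible set of tuples $(\cX,M,\cH,\cA)$ of this type that satisfy~\eqref{eq:rowcond} therefore has dimension at most
\[
(\ell qn+\mu)+K\ell+\Big(m\ell n-\sum_ic_i\Big)<\ell qn+m\ell n .
\]
Its projection to the pairs $(\cA,\cX)$ lies in a proper subvariety. Taking the union over types proves (a).

(b) Let $\tau_0=\lceil q(m-\ell+1)/(\ell+q-1)\rceil$, which is less than $\eta_cm+3/2$. Delete whole tubes as follows.
\begin{itemize}
\item Leave $\ell-1$ rows complete.
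\item In $\tau_0$ further rows, delete tube $0$.
\item In each remaining row, delete $q$ of the tubes $1,\dots,\ell-1$, running through them cyclically.
\end{itemize}
Since $q(m-\ell+1-\tau_0)\le\tau_0(\ell-1)$, each column slice loses at most $\tau_0$ tubes. So this is an $\eta$-mask.

Let $x=(\Xs)_{0::}$. Outside a null set, every Fourier slice of $x$ is nonzero, and any $q$ row slices of $\Xs$ form an invertible tensor. Choose a nonzero $u\in\R^{\ell\times1\times n}$ with $\cA_{i::}*u=0$ for the $\ell-1$ complete rows. For small real $s$, put $\cX'=\Xs+s\,u*x$. These tensors are distinct, and
\[
\cA_{i::}*\cX'-\cB_{i::}=s(\cA_{i::}*u)*x .
\]
This residual vanishes in the complete rows. In the second group of rows it lies in $R_{S_i}(\cX')$, because $\cX'_{0::}$ is an invertible tube times $x$. In the third group $R_{S_i}(\cX')$ is the whole space. In every row the residual can thus be cancelled by changing missing entries, so $\cX'$ is a solution.
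\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:corrupt}]
Two coefficient tensors compatible with the data differ in at most $2\eta mn$ entries of each column slice, so Theorem~\ref{thm:threshold}(a) gives the first claim. For the second, take $\cA$ and a competitor $\cA'$ from part (b). In each column slice they differ in at most $\tau_0$ tubes. The tensor that takes half of these tubes from each differs from either one in at most $\lceil\tau_0/2\rceil\le\eta m$ tubes per column slice.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complete}]
Put $q=N-r$, and use Proposition~\ref{prop:dim} with $N$ in place of $\ell$. Since $m\ge2N$, we may assume $\tau\ge q$ and $qm-\tau(N+q-1)>qr$. Consider pairs $(\cQ,\cY)$ with $\cQ\in O\subset\C^{N\times q\times n}$ and $\cY*\cQ=0$. The rows of $\cY$ range freely over the kernel $F$ of $\cQ$, which has dimension $r$ at each frequency. Generically they generate it.

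A completion with a different row space has its rows in a graded space $F'\ne F$, also of dimension $r$ at each frequency. Let $M=F'*\cQ\neq0$. Then $F'$ lies in the preimage of $M$, so it ranges over a set of dimension $Kr$ once $(\cQ,M)$ is given. Write $\C^{S}$ for the slices supported on $S$. The condition $\cY_{i::}\in F'+\C^{S_i}$ has codimension
\[
\dim(F+F'+\C^{S_i})-\dim(F'+\C^{S_i})\ \ge\ \dim(F+F'+\C^{S_i})-\dim(F+\C^{S_i})=c_i
\]
in $F$, again by the maximality of $r_i$. As before, either $\mu<0$ or $\sum_ic_i>Kr+\mu$. So the bad pairs lie in a proper subvariety. A generic pair has the form $\cY=[\cA,\cA*\cX]$ and $\cQ=\binom{\cX}{-\mathcal I}*\mathcal G$, where $\mathcal I$ is the identity tensor and $\mathcal G$ is invertible. Whether it is bad does not depend on $\mathcal G$. This proves the first claim.

For the second, use the mask from part (b) with $N$ columns, $r-1$ complete rows, and $\tau_0=\lceil q(m-r+1)/(N+q-1)\rceil$. Take $\mathcal G=\mathcal I$, and choose $u$ annihilated by the complete rows with $\cY*u\neq0$. Put $\cQ'=\cQ+s\,u*\cQ_{0::}$ for small $s\neq0$. The same correction gives a completion $\cY'$ with $\cY'*\cQ'=0$, while $\cY*\cQ'\ne0$.
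\end{proof}

\subsection{Convergence of the Algorithm}

We now work over $\R$ under Assumption~\ref{as}, and write $R_i=R_{S_i}(\Xs)$. Constants may depend on $\delta$. The following proposition is a quantitative counterpart of Theorem~\ref{thm:threshold}(a). Its proof uses Lemmas~\ref{lem:free} and~\ref{lem:lower} of the Appendix.

\begin{proposition}\label{prop:cond}
There are $\kappa,\lambda\in(0,1]$, depending only on $\delta$, such that the following hold with probability at least $1-1/(2\ell n)$. For every light row $i$ and every $z$ supported on $S_i$,
\begin{equation}\label{eq:row}
\kappa\sqrt{qn}\,\|z\|\le\|z*\Xs\|\le3\sqrt{qn}\,\|z\| .
\end{equation}
For every $\cH\in\R^{\ell\times q\times n}$,
\begin{equation}\label{eq:frame}
\sum_{i\text{ light}}\dist^2(\cA_{i::}*\cH,R_i)\ \ge\ \lambda mn\|\cH\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
For a position $e=(j,k)$, let $x_e=\pi^k(\Xs)_{j::}$, so that $z*\Xs=\sum_ez_ex_e$. Each $x_e$ is a standard Gaussian vector in $\R^{qn}$. These vectors are dependent, but $\E\langle x_e,x_{e'}\rangle=0$ for $e\ne e'$, and $\sum_e\|x_e\|^2=n\|\Xs\|^2$ identically.

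\emph{Step 1: a single row.} The map $\bY:z\mapsto z*\Xs/\sqrt{qn}$ on slices supported on $S_i$ has $\E\bY^T\bY=I$ and $\E\bY\bY^T=\frac{|S_i|}{qn}I$. For a light row, Lemma~\ref{lem:free} applies with $\beta=1-\delta/4$ and $\gamma^2=1/q$. So~\eqref{eq:row} holds for all light rows with probability at least $1-me^{-cq}$. It then also holds for all shifts of the sets $S_i$.

\emph{Step 2: a small sample of rows.} Put $d_i=1-|S_i|/(qn)$ for light rows and $d_i=0$ otherwise. Then
\[
\frac1m\sum_id_i\ \ge\ 1-\frac{\eta\ell}{q}-\frac\delta4=\eta+\frac{3\delta}4 .
\]
Draw $\bar m=\lceil48\log(4\ell n)/(\delta^2\eta)\rceil$ independent uniform pairs $(i,k)$, and consider the shifted sets $\pi^kS_i$. Each position lies in such a set with probability at most $\eta$. Call the sample \emph{balanced} if every position lies in at most $\bar\tau=(1+\delta/4)\eta\bar m$ of its sets, and if the sum $D$ of its numbers $d_i$ is at least $(\eta+\delta/2)\bar m$. By the Chernoff and Hoeffding bounds, the sample is balanced with probability at least $1/2$.

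Fix a balanced sample and discard the members that are not light. Relabel the remaining sets and numbers as $S_h$ and $d_h$, and put $s_h=1-d_h=|S_h|/(qn)$. Then
\begin{equation}\label{eq:slack}
d_h\ge\delta/4,\qquad D-\bar\tau\ge\delta\bar m/4,\qquad \bar\tau\le C\log(\ell n).
\end{equation}

\emph{Step 3: a weighted Gaussian operator.} Give the vectors $y=(y_h)$ the norm $\|y\|_d^2=\sum_hd_hy_h^2$. Orthogonality in this step and the next refers to this norm. Let $E$ be the orthogonal complement of the all-ones vector. For a position $e$, let $I_e=\{h:e\in S_h\}$, and let $E_e$ be the projection onto $E$ of the vectors supported on $I_e$. Define
\[
\bY:\bigoplus_eE_e\to E\otimes\R^{qn},\qquad \bY\big((\xi_e)_e\big)=\frac1{\sqrt{qn}}\sum_e\xi_e\otimes x_e .
\]
Then $\E\bY^T\bY=I$ and $\E\bY\bY^T=\frac1{qn}\sum_eP_{E_e}\otimes I$. We show that the latter has norm below one.

Let $y\in E$, and write $d(I)$ and $s(I)$ for sums over a set $I$. The projection of $y$ onto $E_e$ equals its projection onto the vectors that are constant outside $I_e$. Since $\sum_hd_hy_h=0$, this gives
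\[
\|P_{E_e}y\|_d^2=\sum_{h\in I_e}d_hy_h^2+\frac{\big(\sum_{h\in I_e}d_hy_h\big)^2}{D-d(I_e)} .
\]
By Cauchy--Schwarz, the numerator is at most $s(I_e)\sum_{h\in I_e}d_h^2y_h^2/s_h$. By~\eqref{eq:slack} and $s(I_e)\le\bar m$, the denominator satisfies
\[
D-d(I_e)=D-|I_e|+s(I_e)\ge(1+\delta/4)\,s(I_e).
\]
Each $h$ belongs to exactly $qns_h$ of the sets $I_e$. Therefore
\[
\frac1{qn}\sum_e\|P_{E_e}y\|_d^2\le\sum_hd_hy_h^2\Big(s_h+\frac{d_h}{1+\delta/4}\Big)\le\Big(1-\frac{\delta^2}{20}\Big)\|y\|_d^2 .
\]
Moreover, $\|\bY\|_F^2=\frac1{qn}\sum_e\dim E_e\,\|x_e\|^2\le(\bar\tau/q)\|\Xs\|^2$ identically, and the dimensions of $\bY$ are at most $\bar m\ell n\le\ell^2n$. Since $q\ge C\log^4(mn)$, Lemma~\ref{lem:free} applies with $\gamma^2=\bar\tau/q$. Thus all singular values of $\bY$ are at least $c$, except with probability $p_0=\exp(-cq/\log(\ell n))$.

\emph{Step 4: no vector is close to all the subspaces.} Assume this event and~\eqref{eq:row}. Let $v\in\R^{1\times q\times n}$. Choose $z_h$ supported on $S_h$ so that $z_h*\Xs$ is as close as possible to $v$, and put $\sigma^2=\sum_hd_h\|z_h*\Xs-v\|^2$.

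The vector $\zeta_e=((z_h)_e)_h$ is supported on $I_e$. Put $\xi_e=P_E\zeta_e$. By Cauchy--Schwarz and~\eqref{eq:slack},
\[
\|\xi_e\|_d^2\ge\big(1-d(I_e)/D\big)\|\zeta_e\|_d^2\ge(\delta/4)\|\zeta_e\|_d^2 .
\]
The projection $P_E$ removes constant vectors, so $\sqrt{qn}\,\bY\xi=(P_E\otimes I)(z_h*\Xs-v)_h$, which has norm at most $\sigma$. Hence $qn\sum_hd_h\|z_h\|^2\le C\sigma^2$. By the triangle inequality and the upper bound in~\eqref{eq:row},
\[
\sqrt D\,\|v\|\le\sigma+\Big(\sum_hd_h\|z_h*\Xs\|^2\Big)^{1/2}\le C\sigma .
\]
As $D\ge\delta\bar m/2$ and $d_h\le1$, we obtain $\sum_h\dist^2(v,R_{S_h}(\Xs))\ge c\bar m\|v\|^2$ for all $v$.

By Markov's inequality, with probability at least $1-4p_0$ over $\Xs$, at least a quarter of all samples are balanced and satisfy the conclusion of Step 3. Averaging over samples then gives a constant $\lambda\in(0,1]$ with
\begin{equation}\label{eq:shiftframe}
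\sum_{i\text{ light}}\ \sum_{k}\dist^2(\pi^kv,R_i)\ \ge\ 2\lambda mn\|v\|^2\qquad\text{for all }v.
\end{equation}

\emph{Step 5: the rows of $\cA$.} Condition on $\Xs$. For light $i$, let $\bW_i$ be the positive semidefinite operator with $\langle\cH,\bW_i\cH\rangle=\dist^2(\cA_{i::}*\cH,R_i)$. These operators are independent. Since $\cA_{i::}*\cH=\sum_{j,k}\cA_{ijk}\pi^k\cH_{j::}$, inequality~\eqref{eq:shiftframe} gives $\sum_i\E\bW_i\succeq2\lambda mnI$. Also
\[
\E\|\bW_i\cH\|^2\le\big(\E\|\cA_{i::}\|_\op^4\big)^{1/2}\big(\E\|\cA_{i::}*\cH\|^4\big)^{1/2}\le Cn(\ell+\log n)\cdot n\|\cH\|^2 .
\]
So $\|\sum_i\E\bW_i^2\|\le Cm\ell n^2$. By Lemma~\ref{lem:lower}, \eqref{eq:frame} fails with probability at most $\ell qn\,e^{-cm/\ell}$.

Under Assumption~\ref{as}, the failure probabilities in Steps 1, 4, and 5 sum to at most $1/(2\ell n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
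Assume the conclusions of Proposition~\ref{prop:cond} and Lemma~\ref{lem:standard}. Put $\epsilon=\sqrt{\lambda/160}$ and $\rho=\epsilon\kappa/4$.

We first check that $\Xs\in\cW$. The tensor $\E[\tA^T*\cA]$ has zeroth frontal slice $\operatorname{diag}(o_j)$, and its other slices vanish. Since $o_j\ge mn/2$,
\[
\|\cX^0-\Xs\|_\op\le\frac2{mn}\Big(\|\tA^T*\cA-\E[\tA^T*\cA]\|_\op\|\Xs\|_\op+\|\tA\|_\op\|\cN\|_\op\Big)
\le\Big(\frac{2C_0^2\ell}{\sqrt{mq}}+4c\Big)\sqrt{qn}.
\]
This is at most $\rho\sqrt{qn}$ when $C$ is large and $c$ is small. We also take $c\le\kappa/2$.

Fix an iteration, and write $\cX=\cX^t$ and $\cH=\cX-\Xs$. Both $\cX$ and $\Xs$ lie in $\cW$, so $\|\cH\|_\op\le\epsilon\kappa\sqrt{qn}/2$. In particular, the lower bound in~\eqref{eq:row} holds for $\cX$ with $\kappa/2$ in place of $\kappa$.

Suppose a light row $i$ is drawn. Write $a=\cA_{i::}$, $\nu=\cN_{i::}$, and $z=a+\Delta$, where $\Delta$ is supported on $S_i$. The residual is
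\[
y=z*\cX-\cB_{i::}=(a*\cH-\nu)+\Delta*\cX .
\]
By the choice of $z$, the slice $-\Delta*\cX$ is the projection of $a*\cH-\nu$ onto $R_{S_i}(\cX)$. Hence
\begin{equation}\label{eq:ls}
\langle y,a*\cH-\nu\rangle=\|y\|^2,\qquad\|\Delta\|\le\frac{2\|a*\cH-\nu\|}{\kappa\sqrt{qn}} .
\end{equation}
The second bound has two consequences. First, $\|\Delta\|\le\epsilon\|a\|+\sqrt{\ell n}$, so $\|z\|\le5\sqrt{\ell n}$ and $\alpha\|z\|_\op^2\le1$. Second,
\[
g:=\|\nu\|+\|\Delta*\cH\|\le\epsilon\|a*\cH\|+2\|\nu\| .
\]

By~\eqref{eq:ls}, $\langle y,z*\cH\rangle\ge\|y\|^2-g\|y\|$. The projection onto $\cW$ does not increase the distance to $\Xs$, so
\begin{align*}
\|\cX^{t+1}-\Xs\|^2&\le\|\cH\|^2-2\alpha\langle y,z*\cH\rangle+\alpha^2\|z\|_\op^2\|y\|^2\\
&\le\|\cH\|^2-\alpha\|y\|^2+2\alpha g\|y\|\\
&\le\|\cH\|^2-\tfrac\alpha2\|y\|^2+2\alpha g^2 .
\end{align*}
Next, $a*\cH+\Delta*\Xs=y+\nu-\Delta*\cH$, so $\dist(a*\cH,R_i)\le\|y\|+g$. Thus $\|y\|^2\ge\frac12\dist^2(a*\cH,R_i)-g^2$. Together with $g^2\le2\epsilon^2\|a*\cH\|^2+8\|\nu\|^2$, this yields
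\[
\|\cX^{t+1}-\Xs\|^2\le\|\cH\|^2-\alpha\Big(\tfrac14\dist^2(a*\cH,R_i)-5\epsilon^2\|a*\cH\|^2-20\|\nu\|^2\Big).
\]

Now average over $i$, using~\eqref{eq:frame} and $\|\cA*\cH\|^2\le4mn\|\cH\|^2$. Both bounds hold for all $\cH$, so it does not matter that $\cX^t$ depends on rows already used. Since $20\epsilon^2=\lambda/8$,
\[
\E\big[\|\cX^{t+1}-\Xs\|^2\,\big|\,\cX^t\big]\le\Big(1-\frac{\alpha\lambda n}8\Big)\|\cX^t-\Xs\|^2+\frac{20\alpha}m\|\cN\|^2 .
\]
Iterating gives
\[
\E\|\cX^t-\Xs\|^2\le\Big(1-\frac{\lambda}{200\ell n}\Big)^t\|\cX^0-\Xs\|^2+\frac{160\|\cN\|^2}{\lambda mn}.\qedhere
\]
\end{proof}

\section{Implementation}\label{sec:impl}

Algorithm~\ref{alg} makes one pass over the data to form $\cX^0$. After that it reads one row slice per step and stores no imputed entries. The imputation is a least squares problem with fewer than $qn$ unknowns. By~\eqref{eq:row} and the bound on $\|\cH\|_\op$, its condition number is bounded in terms of $\delta$. The projection onto $\cW$ clips the singular values of the Fourier slices of $\cX-\cX^0$. Each step therefore takes polynomial time. Without noise, $O_\delta(\ell n\log(1/\varepsilon))$ steps reduce the mean squared error by a factor $\varepsilon$. We have not optimized the constants, and we report no numerical experiments.

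\section{Conclusion}

For $q<\ell$ and $m\ge2\ell+q$, a generic tensor linear system survives the loss of any fraction below $\frac q{\ell+q-1}(1-\ell/m)$ of each column slice, and this is sharp to within $2/m$. For large Gaussian systems and masks independent of the data, SGD with row imputation finds the exact solution at a linear rate, asymptotically up to the same threshold.

For masks that depend on the data we have proved uniqueness only. Whether an efficient method reaches the sharp threshold in that case is left open, as are the versions of Theorem~\ref{thm:sgd} for bounded $q$ and for non-Gaussian data. It would also be interesting to know the threshold for products built on other transforms, since the proof of Lemma~\ref{lem:codim} uses both the flatness and the cyclic symmetry of the Fourier basis.

\begin{thebibliography}{99}
\bibitem{BW} L. Balzano and S. J. Wright. Local convergence of an algorithm for subspace identification from partial data. \emph{Found. Comput. Math.} 15 (2015).
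\bibitem{BBvH} A. S. Bandeira, M. T. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234 (2023).
\bibitem{BDGGL} J. Brakensiek, M. Dhar, J. Gao, S. Gopi, and M. Larson. Rigidity matroids and linear algebraic matroids with applications to matrix completion and tensor codes. arXiv:2405.00778.
\bibitem{BGM} J. Brakensiek, S. Gopi, and V. Makam. Generic Reed--Solomon codes achieve list-decoding capacity. \emph{Proc. STOC} (2023).
\bibitem{CJSC} Y. Chen, A. Jalali, S. Sanghavi, and C. Caramanis. Low-rank matrix recovery from errors and erasures. \emph{IEEE Trans. Inform. Theory} 59 (2013).
\bibitem{DDKLP} I. Diakonikolas, J. Diakonikolas, D. M. Kane, J. C. H. Lee, and T. Pittas. Linear regression under missing or corrupted coordinates. arXiv:2509.19242.
\bibitem{DS} D. L. Donoho and P. B. Stark. Uncertainty principles and signal recovery. \emph{SIAM J. Appl. Math.} 49 (1989).
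\bibitem{GTB} K. Gilman, D. A. Tarzanagh, and L. Balzano. Grassmannian optimization for online tensor completion and tracking with the t-SVD. \emph{IEEE Trans. Signal Process.} 70 (2022).
\bibitem{KM} M. E. Kilmer and C. D. Martin. Factorization strategies for third-order tensors. \emph{Linear Algebra Appl.} 435 (2011).
\bibitem{LW} P.-L. Loh and M. J. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Ann. Statist.} 40 (2012).
\bibitem{MN} A. Ma and D. Needell. Stochastic gradient descent for linear systems with missing data. \emph{Numer. Math. Theory Methods Appl.} 12 (2019).
\bibitem{MNX} A. Ma, D. Needell, and A. Xue. Stochastic gradient descent for incomplete tensor linear systems. arXiv:2510.07630.
\bibitem{PBN} D. L. Pimentel-Alarc\'on, N. Boston, and R. D. Nowak. A characterization of deterministic sampling patterns for low-rank matrix completion. \emph{IEEE J. Sel. Topics Signal Process.} 10 (2016).
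\bibitem{SC} A. Singer and M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. \emph{SIAM J. Matrix Anal. Appl.} 31 (2010).
\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12 (2012).
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{ZA} Z. Zhang and S. Aeron. Exact tensor completion using t-SVD. \emph{IEEE Trans. Signal Process.} 65 (2017).
\end{thebibliography}

\section{Appendix}

Lemma~\ref{lem:free} bounds the singular values of a Gaussian matrix with dependent entries. Lemma~\ref{lem:lower} is a lower tail bound for sums of positive semidefinite matrices, and Lemma~\ref{lem:standard} collects standard norm estimates. All three follow from known results. For matrices, $\|\cdot\|$ is the spectral norm.

\begin{lemma}[from \cite{BBvH}]\label{lem:free}
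For each $\beta<1$ there is $c>0$ with the following property. Let $\bY=\sum_kg_k\bY_k$, where the $g_k$ are independent standard Gaussians and the $\bY_k$ are real matrices with at most $d$ rows and columns. Suppose that
\[
\E\bY^T\bY=I,\qquad\|\E\bY\bY^T\|\le\beta,\qquad\Big\|\sum_kw_k\bY_k\Big\|_F\le\gamma\|w\|\ \text{ for all }w .
\]
If $\gamma^2\log^3(2d)\le c$, then with probability at least $1-e^{-c/\gamma^2}$ we have $c\|\xi\|\le\|\bY\xi\|\le3\|\xi\|$ for all $\xi$.
\end{lemma}

\begin{proof}
We use the following consequence of~\cite[Theorem 2.10]{BBvH}. Let $\mathbf G=\mathbf G_0+\sum_kg_k\mathbf G_k$ be self-adjoint of size $d'$, with $\|\sum_{k\ge1}\mathbf G_k^2\|\le1$, and suppose that the covariance matrix of its entries has norm at most $v^2$. Let $\mathbf G_{\rm free}$ be obtained by replacing the $g_k$ with free semicircular elements. Then, with probability at least $1-e^{-u^2}$, every eigenvalue of $\mathbf G$ is within $C(v^{1/2}\log^{3/4}d'+vu)$ of the spectrum of $\mathbf G_{\rm free}$.

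Realize the semicircular elements as $l_k+l_k^*$, where the $l_k$ are creation operators, so that $l_k^*l_{k'}=\delta_{kk'}$. Then $\sum_k\bY_k\otimes l_k$ is an isometry, and $\|\sum_k\bY_k\otimes l_k^*\|\le\sqrt\beta$. Hence $\bY_{\rm free}^*\bY_{\rm free}$ has spectrum in $[(1-\sqrt\beta)^2,4]$.

Apply the theorem to $\mathbf G=\left(\begin{smallmatrix}0&\bY\\ \bY^T&I\end{smallmatrix}\right)$, with $v=\sqrt2\gamma$ and $u=\sqrt c/\gamma$. By taking a Schur complement, a nonzero $\theta$ is in the spectrum of $\mathbf G$ exactly when $\theta(\theta-1)$ is in the spectrum of $\bY^T\bY$. The same holds for the free operators. Each eigenvalue of $\bY^T\bY$ is thus $\theta(\theta-1)$ for an eigenvalue $\theta\ge1$ of $\mathbf G$. For small $c$, this $\theta$ is within $O(c^{1/4})$ of a nonzero point of the free spectrum. So $\theta(\theta-1)$ is within $O(c^{1/4})$ of $[(1-\sqrt\beta)^2,4]$, which proves the claim.
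\end{proof}

\begin{lemma}[from \cite{Tropp}]\label{lem:lower}
Let $\bW_i$ be independent positive semidefinite random $d\times d$ matrices. For $u>0$,
\[
\mathbb P\Big[\lambda_{\min}\Big(\sum_i\bW_i\Big)\le\lambda_{\min}\Big(\sum_i\E\bW_i\Big)-u\Big]\le d\exp\Big(-\frac{u^2}{2\|\sum_i\E\bW_i^2\|}\Big).
\]
\end{lemma}

\begin{proof}
By~\cite[Theorem 3.6]{Tropp}, for every $\theta>0$ and real $w$,
\[
\mathbb P\Big[\lambda_{\min}\Big(\sum_i\bW_i\Big)\le w\Big]\le e^{\theta w}\tr\exp\Big(\sum_i\log\E e^{-\theta\bW_i}\Big).
\]
The scalar bounds $\log x\le x-1$ and $e^{-x}\le1-x+x^2/2$, for $x\ge0$, give $\log\E e^{-\theta\bW_i}\preceq-\theta\E\bW_i+\frac{\theta^2}2\E\bW_i^2$. Take $\theta=u/\|\sum_i\E\bW_i^2\|$.
\end{proof}

\begin{lemma}\label{lem:standard}
There is an absolute constant $C_0$ such that, under Assumption~\ref{as}, with probability at least $1-1/(2\ell n)$,
\begin{gather*}
\max_i\|\cA_{i::}\|\le2\sqrt{\ell n},\qquad\|\cA\|_\op,\ \|\tA\|_\op\le2\sqrt{mn},\qquad\|\Xs\|_\op\le C_0\sqrt{\ell n},\\
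\|\tA^T*\cA-\E[\tA^T*\cA]\|_\op\le C_0\,n\sqrt{m\ell}.
\end{gather*}
\end{lemma}

\begin{proof}
By Gaussian concentration, the first bound fails with probability at most $me^{-\ell n/2}$.

Let $\mathcal G,\mathcal G'\in\{\cA,\tA\}$. Each Fourier slice of $\mathcal G^T*\mathcal G'/n$ has the form $\sum_ig_i^*g_i'$. Here the pairs $(g_i,g_i')$ are independent, and each member is a Gaussian row vector in $\C^\ell$ whose inner product with any unit vector has second moment at most one. Apply Bernstein's inequality for subexponential variables on a $1/4$-net of pairs of unit vectors~\cite[Chapters 2 and 4]{Ver}. It shows that the sum is within $C_0\sqrt{m\ell}$ of its mean in spectral norm, except with probability $2e^{-\ell}$. The mean has norm at most $m$. Since $m\ge C\ell$, this gives the bounds on $\|\cA\|_\op$, $\|\tA\|_\op$, and $\tA^T*\cA$.

The same argument with $\ell$ rows and $q\le\ell$ columns bounds $\|\Xs\|_\op$. A union bound over the $n$ Fourier slices finishes the proof, because $\ell\ge C\log^4(mn)$.
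\end{proof}

\end{document}
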